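# Optimal Distribution-Free Confidence Bounds for Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An upper confidence bound for the entropy of a density on $[0,1]^d$ is constructed. It has at least the nominal coverage in finite samples for every density, and it uses no knowledge of smoothness. At positive densities of Hölder smoothness $s>d/4$ it is asymptotically efficient. For $s<d/4$ it exceeds the entropy by an amount of order $n^{-3s/(2s+d)}$, and no distribution-free bound does better. This rate is strictly slower than the minimax rate of estimation. The results extend to Rényi entropies, where a second exponent, $8s/(4s+3d)$, is optimal for orders between 2 and 3. An application to model checking is given.

**Keywords:** Distribution-free inference, Entropy, Kullback–Leibler divergence, Minimax rate, Model checking.

## 1 Introduction

Differential entropy goes back to Shannon (1948). For a distribution $P$ with density $p$ it is
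$$H(P)=-\int p(x)\log p(x)\,dx. \tag{1}$$
Its role in model checking comes from the identity $\mathrm{KL}(P\|f)=-E_P\log f-H(P)$. To certify that a model $f$ is far from the truth, one needs an upper bound on $H(P)$.

Much is known about estimating (1) from a sample $x_1,\ldots,x_n$. Classical estimators use spacings (Vasicek, 1976; Ebrahimi, Pflughoeft and Soofi, 1994). For positive densities of smoothness $s$ on $[0,1]^d$, efficient estimators exist when $s>d/4$, and the minimax rate is $n^{-4s/(4s+d)}$ otherwise. See Birgé and Massart (1995), Laurent (1996), Kerkyacharian and Picard (1996) and Tchetgen, Li, Robins and van der Vaart (2008). Densities that are not bounded below are treated by Berrett, Samworth and Yuan (2019) and Han, Jiao, Weissman and Wu (2020).

On the Bayesian side, Castillo and Rousseau (2015) justified credible intervals for $d=1$ and $s>1/2$; see also Rosa (2026). Al-Labadi, Patel, Vakiloroayaei and Wan (2019) combined spacings with the Dirichlet process, a prior that encodes no smoothness. They studied consistency and left their intended application, model checking, open.

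That application raises a difficulty. The intervals in the works above are valid only asymptotically, and only under smoothness conditions that the data cannot confirm. A model check built on them trades one assumption for another. Donoho (1988) showed that, without such conditions, inference on functionals like (1) can only be one-sided; see also Pichler, Piantanida and Koliander (2020).

Two kinds of assumption-free upper bound are known. The first maximizes the entropy over a Kolmogorov band (Donoho, 1988; DeStefano and Learned-Miller, 2005). The second bounds the held-out cross-entropy of a density estimate $q$, or a related variational expression (Nguyen, Wainwright and Jordan, 2010; McAllester and Stratos, 2020). The cross-entropy overshoots by $\mathrm{KL}(P\|q)$, whose minimax order is $n^{-2s/(2s+d)}$ (Yang and Barron, 1999). To our knowledge, the best accuracy of an assumption-free bound has not been determined.

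This paper determines it for every $s$ and $d$. When $s>d/4$, validity for all densities costs nothing to first order, not even in the constant. When $s<d/4$, it costs a power of $n$, and the optimal rate is $n^{-3s/(2s+d)}$. One procedure attains both without knowing $s$.

Several tools are borrowed. Expanding around a pilot estimate and using U-statistics is the method of the papers on efficient estimation cited above. Controlling a variance by a mean is familiar from chi-square testing (Acharya, Daskalakis and Kamath, 2015). The resolution is selected in the manner of Laurent and Massart (2000). The lower bound matches moments, as in Lepski, Nemirovski and Spokoiny (1999) and in work on tolerant testing (Canonne, Jain, Kamath and Li, 2022; Kania, Manole, Wasserman and Balakrishnan, 2025). The main new ingredient is a polynomial functional that lies below the divergence at *every* density, with a gap large enough to absorb the excess variance of its own estimator.

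Section 1.1 fixes the setting. Section 2 constructs the bound. Section 3 gives the algorithm and the two main theorems. Section 4 contains examples, and Section 5 concludes. All proofs are in the Appendix.

### 1.1 Distribution-free bounds

The observations are i.i.d. with density $p$ on $[0,1]^d$. Some restriction on the support is needed, because an undetectably small mass spread far away can raise (1) arbitrarily. If $G$ has a known positive density on $\mathbb R^d$, the Rosenblatt transformation of $G$ turns $-\mathrm{KL}(P\|G)$ into an entropy on the cube, so this case is included.

Let $\phi$ be continuous on $[0,\infty)$ and four times continuously differentiable on $(0,\infty)$, with $\phi''>0$. Define
$$H_\phi(P)=-\int\phi(p)\in[-\infty,\infty).$$
Put $k=3$ if $\phi^{(4)}>0$ on $(0,\infty)$, and $k=4$ otherwise. Let
$$r_n=n^{-2ks/(4s+(k-1)d)}. \tag{2}$$
Shannon entropy corresponds to $\phi(r)=r\log r$, for which $k=3$ and $r_n=n^{-3s/(2s+d)}$.

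Fix $\alpha\in(0,1/2)$, and let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal distribution function $\Phi$. A statistic $U$ is a *distribution-free bound* if
$$\Pr\{H_\phi(P)\le U\}\ge1-\alpha\quad\text{for every density }p. \tag{3}$$

Accuracy is measured on smoothness classes. Fix $L>1$. The class $\mathcal F_s$ consists of the densities $p\ge1/L$ whose partial derivatives of orders $0,\ldots,\lceil s\rceil-1$ are bounded by $L$, those of the top order being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. For such $p$, the efficient influence function and its variance are
$$\xi=-\phi'(p)+E_P\phi'(p),\qquad V=E_P\xi^2 .$$

For $K$ a power of $2^d$, divide the cube into $K$ congruent cubes, called cells. Let $\mathcal V_K$ be the space of functions that are polynomials of degree at most $\ell=\lfloor d/4\rfloor$ on each cell. Let $\Pi_K$ be the orthogonal projection onto $\mathcal V_K$, with kernel $\Pi_K(x,y)$. By Taylor's theorem, for $p\in\mathcal F_s$,
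$$\|p-\Pi_Kp\|_\infty\le CK^{-s'/d},\qquad s'=\min(s,\ell+1). \tag{4}$$
Note that $s'=s$ if $s\le d/4$, and $s'>d/4$ otherwise.

## 2 Bounding the Entropy

In this section $K$, $B\ge2$ and a function $q\in\mathcal V_K$ with $1/B\le q\le B$ are fixed. Write
$$\beta(r,y)=\phi(r)-\phi(y)-\phi'(y)(r-y),\qquad D(P,q)=\int\beta(p,q)\ge0 .$$
Then
$$H_\phi(P)=\int\{q\phi'(q)-\phi(q)\}-E_P\phi'(q)-D(P,q). \tag{5}$$
The first term is known and the second is the mean of a bounded variable. Held-out bounds discard the third term. We seek a sharp lower confidence bound for it.

The cubic Taylor polynomial of $z\mapsto\beta(y+z,y)$ is
$$g_y(z)=\phi''(y)z^2/2+\phi'''(y)z^3/6 .$$
Put $u=\Pi_Kp-q$ and $w=p-\Pi_Kp$. Let $\bar p$ be the function equal on each cell to the average of $p$ there. Split each cell into $J^d$ congruent subcubes, and let $T$ replace a function by its averages on the subcubes. For $\Lambda\ge0$ define
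$$F(P)=\int\{g_q(u)+g_q'(u)w\}-\Lambda\Omega,\qquad
\Omega=\begin{cases}\int\bar p\,(Tw)^2,&k=3,\\[2pt] \int u^4,&k=4.\end{cases} \tag{6}$$
The term $\Lambda\Omega$ protects against irregular densities, for which $\Pi_Kp$ may be very large or negative. Finally, with $A$ running over the cells, let
$$\sigma_A=K\int_A|p-q|,\qquad S=\frac1K\sum_A\min(\sigma_A^4,\sigma_A^k).$$
The next proposition shows that $F$ always lies below $D$, and is close to $D$ at regular densities.

**Proposition 1.** *There are $J$, $\Lambda$ and $\kappa>0$, depending only on $\phi$, $d$ and $B$, such that the gap $\Delta=D(P,q)-F(P)$ has the following properties.*

1. *For every density $p$, $\Delta\ge\kappa S$.*
2. *If $1/L\le p\le L$, then $\Delta\le C(\|p-\Pi_Kp\|_2^2+\|p-q\|_\infty^4)$, where $C=C(\phi,d,B,L)$.*

These values of $J$ and $\Lambda$ are used from now on. The functional $F$ is a polynomial of degree at most $k$ in finitely many expectations under $P$. Given $N\ge4$ observations, let $\hat F$ be its unbiased U-statistic, obtained by replacing each product of $j$ expectations by the corresponding average over distinct $j$-tuples. Set
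$$\tau(K)=N^{-2/3}+\frac{K^{1/2}}N+\left(\frac{K^{k-1}}{N^k}\right)^{1/2}. \tag{7}$$
The variance of $\hat F$ can be very large at irregular densities. The next lemma shows that its downward bias is then larger still.

**Lemma 2.** *There is $C_0=C_0(\phi,d,B)$ such that, if $K^{k-1}\le N^k$, then for every density $p$ and every $\delta\in(0,1]$,*
$$\operatorname{Var}\hat F\le\delta\,\{\Delta+C_0\delta^{-k}\tau(K)\}^2 .$$
*Consequently, $\hat D=\hat F-C_0\delta^{-k}\tau(K)$ satisfies $\Pr\{\hat D\le D(P,q)\}\ge1-\delta$.*

For the mean in (5), bounds that are valid in finite samples and asymptotically efficient are known (Romano and Wolf, 2000). The following elementary version suffices.

**Lemma 3.** *Let $Y_1,\ldots,Y_N$ be i.i.d. in an interval of length $R$, with sample mean $\bar Y$ and unbiased sample variance $\hat v$. Let $\gamma\in(0,1/2)$. If $\gamma>2N^{-1/4}$, put $z=z_{\gamma-2N^{-1/4}}$ and*
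$$\Xi=z(\hat v/N)^{1/2}+(1+z)RN^{-5/8}.$$
*Otherwise put $\Xi=R\{\log(1/\gamma)/(2N)\}^{1/2}$. Then $\Pr\{EY_1\le\bar Y+\Xi\}\ge1-\gamma$.*

## 3 Computations and the Choices of $q$, $K$ and $\delta$

The ratio $n/K$ plays the part of the window size of a spacing estimator. Its choice affects accuracy but not validity. We choose $q$, $K$ and $\delta$ from a vanishing fraction of the sample. Let $n\ge20$.

**Algorithm A** *(Distribution-Free Bound for Entropy):*

(i) Put $n_0=\lceil n/\log n\rceil$ and $N=n-n_0$. Let $K_0$ be the largest power of $2^d$ not exceeding $\max(1,n^{3/4}/\log^3n)$.

(ii) Compute $\hat p=n_0^{-1}\sum_{i\le n_0}\Pi_{K_0}(\cdot,x_i)$. Set $q=\hat p$ if $\inf\hat p>0$, and $q\equiv1$ otherwise. Let $B\ge2$ be the least integer with $1/B\le q\le B$.

(iii) Among the powers $K$ of $2^d$ in $[K_0,N^{k/(k-1)}]$, let $\hat K$ be the smallest maximizer of $\hat E_K-\operatorname{pen}(K)$, where
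$$\hat E_K=\frac1{n_0(n_0-1)}\sum_{i\ne j\le n_0}\Pi_K(x_i,x_j),\qquad \operatorname{pen}(K)=\tau(K)+\frac{K^{1/2}\log^3n}n .$$
Set $\delta=\alpha/\log n$ if $\hat K\le n$, and $\delta=\alpha/2$ otherwise.

(iv) From the remaining $N$ observations, compute $\hat D$ as in Lemma 2 with $K=\hat K$. Compute $\bar Y$ and $\Xi$ as in Lemma 3 with $Y_i=-\phi'(q(x_{n_0+i}))$, $R=\phi'(B)-\phi'(1/B)$ and $\gamma=\alpha-\delta$.

(v) Report $U_n=\int\{q\phi'(q)-\phi(q)\}+\bar Y+\Xi-\hat D$.

The first main result describes this bound.

**Theorem 4.**

1. *For every $n\ge20$, $U_n$ is a distribution-free bound.*
2. *If $s>d/4$, then uniformly over $\mathcal F_s$,*
$$U_n=H_\phi(P)+\frac1n\sum_{i=1}^n\xi(x_i)+z_\alpha\sqrt{\frac Vn}+o_p(n^{-1/2}). \tag{8}$$
3. *If $s<d/4$, then $U_n-H_\phi(P)=O_p(r_n)$ uniformly over $\mathcal F_s$. The same holds for $s=d/4$ if step (iii) is replaced by taking $\delta=\alpha/2$ and $\hat K$ the largest power of $2^d$ not exceeding $N$.*

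The second main result shows that neither the constant in (8) nor the rate $r_n$ can be improved.

**Theorem 5.** *Let $(U_n')$ be any sequence of distribution-free bounds.*

1. *For every $s>0$, every $p\in\mathcal F_s$ with $V>0$, and every $t>0$,*
$$\liminf_n\Pr\{\sqrt n\,(U_n'-H_\phi(P))\ge t\}\ge\Phi(z_\alpha-t/\sqrt V).$$
*Equality holds under (8).*
2. *Let $s\le d/4$. Suppose that $k=3$ and $\phi'''(1)\ne0$, or that $k=4$ and $\phi^{(4)}(1)<0$. For every $\zeta>0$ there is $c>0$, not depending on $(U_n')$, such that*
$$\liminf_n\ \sup_{p\in\mathcal F_s}\Pr\{U_n'-H_\phi(P)\ge c\,r_n\}\ge1-\alpha-\zeta .$$
*Moreover, $U_n'$ cannot satisfy (8) uniformly over $\mathcal F_s$. Both conclusions remain true if (3) is required only for densities with values in $[1/2,3/2]$.*

Thus, for Shannon entropy, a distribution-free bound that is uniformly efficient on $\mathcal F_s$ exists if and only if $s>d/4$. Theorem 5 applies in particular to any Bayesian credible bound that satisfies (3).

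The exponent $3s/(2s+d)$ has a simple origin. A few large bumps can produce as many close pairs of observations as many small bumps do, while removing less entropy. A distribution-free bound must rule this out, and it can do so only by counting close triples.

Pairs remain informative enough to choose $K$. This is why no logarithmic factor is lost by not knowing $s<d/4$. Such factors are unavoidable in adaptive estimation of quadratic functionals (Efromovich and Low, 1996) and in adaptive testing (Spokoiny, 1996).

## 4 Examples

**Example 1 (Shannon entropy, $d\le3$).** Here $\ell=0$, so $q$ is a histogram, and one may take $\Lambda=0$ (see A.1). Let $N_A$ be the number of the last $N$ observations in cell $A$, let $q_A=\int_Aq$, and write $(m)_j=m(m-1)\cdots(m-j+1)$. Then
$$\hat F=\sum_A\frac{(N_A)_2}{(N)_2\,q_A}-\frac16\sum_A\frac{(N_A)_3}{(N)_3\,q_A^2}-\frac56,$$
$$U_n=-\frac1N\sum_{i>n_0}\log q(x_i)+\Xi-\hat F+C_0\delta^{-3}\tau(\hat K).$$
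This is the held-out bound, corrected by counts of pairs and triples.

**Example 2 (Rényi entropies).** The Rényi entropy of order $\lambda>0$, $\lambda\neq1$, is a smooth increasing function of $H_\phi$ for $\phi(r)=(r^\lambda-r)/(\lambda-1)$. Here
$$\phi'''(1)=\lambda(\lambda-2),\qquad \phi^{(4)}(r)=\lambda(\lambda-2)(\lambda-3)r^{\lambda-4}.$$
Efficient distribution-free bounds exist for every order when $s>d/4$. For $s\le d/4$ and $\lambda\notin\{2,3\}$, Theorems 4 and 5 give the optimal rates in the middle rows of Table 1.

*Table 1: Exponents $e$ in the rate $n^{-e}$ for $s\le d/4$. The first and last rows are the known rates for Shannon entropy.*

| Problem | $e$ | $s/d=1/16$ | $s/d=1/8$ | $s/d=1/4$ |
|---|---|---|---|---|
| Point estimation | $4s/(4s+d)$ | $1/5$ | $1/3$ | $1/2$ |
| Optimal bound: Shannon, $\lambda<2$ or $\lambda>3$ | $3s/(2s+d)$ | $1/6$ | $3/10$ | $1/2$ |
| Optimal bound: $2<\lambda<3$ | $8s/(4s+3d)$ | $2/13$ | $2/7$ | $1/2$ |
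| Held-out cross-entropy | $2s/(2s+d)$ | $1/9$ | $1/5$ | $1/3$ |

**Example 3 (Model checking).** Let $\{f_\vartheta:\vartheta\in\Theta\}$ be densities on the cube, with $\Theta$ a compact subset of a Euclidean space. Assume that $\log f_\vartheta$ is bounded, and Lipschitz in $\vartheta$ for the supremum norm. The lack of fit of the model is
$$\mathrm{KL}^*(P)=\min_\vartheta \mathrm{KL}(P\|f_\vartheta).$$
Run Algorithm A for Shannon entropy. Let $\bar Y_\vartheta$ and $\Xi_\vartheta$ be given by Lemma 3 for the variables $\log(f_\vartheta/q)(x_i)$, $i>n_0$, with $\gamma=\alpha-\delta$ and $R=2\log B+2\sup_\vartheta\|\log f_\vartheta\|_\infty$. Put
$$L_n=\hat D-\max_\vartheta(\bar Y_\vartheta+\Xi_\vartheta).$$

**Proposition 6.** *For every density $p$ and $n\ge20$, $\Pr\{L_n\le\mathrm{KL}^*(P)\}\ge1-\alpha$. If $p\in\mathcal F_s$ with $s>d/4$ and the minimizer $\vartheta_0$ is unique, then*
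$$\sqrt n\,\{L_n-\mathrm{KL}^*(P)\}\xrightarrow{d}N(-z_\alpha V_0^{1/2},V_0),\qquad V_0=\operatorname{Var}_P\log(p/f_{\vartheta_0}).$$

The limit is the one obtained when both $p$ and $\vartheta_0$ can be used in the log-likelihood ratio.

## 5 Conclusion

The accuracy of assumption-free upper confidence bounds for Shannon entropy has been determined over Hölder classes of positive densities. Above smoothness $d/4$ it equals the semiparametric efficiency bound. Below $d/4$ it is $n^{-3s/(2s+d)}$, strictly between the rates of point estimation and of held-out validation.

The constants $J$, $\Lambda$ and $C_0$ can be traced through the proofs, but they are conservative, and no claim is made about tightness in small samples. The optimal rates remain open for densities that vanish, and for Rényi orders 2 and 3 when $s<d/4$.

## Appendix A: Proofs

In A.1 and A.2, the positive constants $c$ and $C$ depend only on $\phi$, $d$ and $B$ unless stated otherwise. They may change from line to line.

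### A.1 Proof of Proposition 1

1\. Let $R_y(z)=\beta(y+z,y)-g_y(z)$ and $\omega(z)=\min(z^2,|z|)$. We need two inequalities. First,
$$\beta(r,y)\ge c_1\omega(r-y)\qquad(r\ge0,\ 1/(2B)\le y\le2B). \tag{A.1}$$
For $|r-y|\le1/(4B)$ this follows from $\phi''>0$. It extends to all $r$ because, by convexity, $\beta(r,y)/|r-y|$ increases as $r$ moves away from $y$.

Second, if $k=3$, then for $1/B\le y\le B$ and $z\ge-y$,
$$R_y(z)=\frac{z^4}6\int_0^1(1-v)^3\phi^{(4)}(y+vz)\,dv\ge c_2\min(z^4,|z|^3). \tag{A.2}$$
To see this, restrict the integral to $v\le\min\{1/2,1/(2B|z|)\}$. The endpoint $z=-y$ follows by taking limits.

Both $D$ and $F$ are sums over cells. Fix a cell and map it onto the unit cube, keeping the values of all functions. Now $p$ is a nonnegative integrable function, $q$ and $u$ are polynomials of degree at most $\ell$, and $p-q=u+w$. Write
$$m=\int p,\qquad \sigma=\|p-q\|_1,\qquad t=\|u\|_\infty,\qquad F_0=\int\{g_q(u)+g'_q(u)w\}.$$
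We must show that
$$\Delta_A:=\int\beta(p,q)-F_0+\Lambda\Omega\ge\kappa\min(\sigma^4,\sigma^k), \tag{A.3}$$
where now $\Omega=m\int(Tw)^2$ if $k=3$, and $\Omega=\int u^4$ if $k=4$.

Since $\int w=0$, we have $m\le B+t$ and $\sigma\le2B+t$. Since the projection has a bounded kernel, $\|w\|_1\le Cm$. Equivalence of norms on polynomials gives $\int u^4\ge ct^4$.

We choose a small $\eta\le1/(2B)$, then $J$, and then $\Lambda$. There are three cases.

*Case I ($t\le\eta$).* Pointwise,
$$\beta(p,q)-g_q(u)-g_q'(u)w=R_q(u)+R_q'(u)w+\beta(p,q+u).$$
We have $|R_q(u)|\le Cu^4$ and, for small $\eta$, $|R'_q(u)|\le C|u|^3\le c_1/2$. Considering $|w|\ge1$ and $|w|<1$ separately gives
$$|R_q'(u)w|\le c_1\omega(w)/2+Cu^6 .$$
By (A.1),
$$\Delta_A\ge\int\{R_q(u)-Cu^6+c_1\omega(w)/2\}+\Lambda\Omega\ge c\int\{u^4+\omega(w)\}.$$
For $k=3$ the last step uses (A.2) and a small $\eta$. For $k=4$ it uses a large $\Lambda$.

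The function $z^2/(1+|z|)$ is convex and at most $\omega(z)$. Since $\|w\|_1\le C$, Jensen's inequality gives $\int\omega(w)\ge c\|w\|_1^4$. Hence
$$\Delta_A\ge c(\|u\|_1^4+\|w\|_1^4)\ge c\sigma^4 .$$

From now on $\eta$ is fixed. In the remaining cases $t>\eta$, so $m$, $\sigma$ and $\|w\|_1$ are at most $Ct$, and $|F_0|\le Ct^3$. It suffices to prove $\Delta_A\ge ct^k$. For $k=4$ this is immediate, because $\Delta_A\ge c\Lambda t^4-Ct^3\ge t^4$ for large $\Lambda$. So let $k=3$. The constants below do not depend on $J$ or $\Lambda$.

*Case II ($t>\eta$ and $\|Tw\|_\infty\le t/J$).* By equivalence of norms, the functions $q+u$, $\phi'(q)$ and $g_q'(u)$ are Lipschitz with constants $Ct$, $C$ and $Ct^2$, respectively. Each differs from its image under $T$ by at most $\sqrt d/J$ times its Lipschitz constant. As $T$ is self-adjoint,
$$\Big|\int g_q'(u)w\Big|\le\|g_q'(u)-Tg_q'(u)\|_\infty\|w\|_1+\Big|\int g'_q(u)\,Tw\Big|\le Ct^3/J .$$
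Similarly, $|\int\phi'(q)(p-Tp)|\le Cm/J\le Ct^3/J$. Jensen's inequality $\int\phi(p)\ge\int\phi(Tp)$ and (A.2) therefore give
$$\int\beta(p,q)\ge\int\Gamma_q(Tp-q)-Ct^3/J,\qquad \Gamma_y(z)=g_y(z)+c_2\min(z^4,|z|^3).$$

The difference $(Tp-q)-u=Tw+T(q+u)-(q+u)$ is bounded by $Ct/J$. On $[-Ct,Ct]$, the function $\Gamma_y$ is Lipschitz with a constant of order $t^2$. We may thus replace $Tp-q$ by $u$ at a further cost of $Ct^3/J$. Since
$$\int\min(u^4,|u|^3)\ge\frac{\int u^4}{\max(1,t)}\ge ct^3,$$
we obtain $\Delta_A\ge(c-C/J)t^3$. Fix an integer $J\ge2C/c$.

*Case III ($t>\eta$ and $\|Tw\|_\infty>t/J$).* Here $|Tw|>t/J$ on a subcube of volume $J^{-d}$. Therefore
$$\int(Tw)^2\ge J^{-d-2}t^2,\qquad Cm\ge\|w\|_1\ge J^{-d-1}t .$$
It follows that $\Delta_A\ge(c\Lambda J^{-2d-3}-C)t^3\ge t^3$ for large $\Lambda$.

This proves (A.3). Averaging over the cells gives part 1.

If $\ell=0$ and $k=3$, then $q$ and $u$ are constant and $F_0=g_q(u)$. For $t>\eta$, Jensen's inequality and (A.2) give $\Delta_A\ge ct^3$ directly. So $\Lambda=0$ is allowed, as stated in Example 1.

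2\. Let the constants also depend on $L$. Taylor's theorem gives
$$|\beta(p,q)-g_q(p-q)|\le C(p-q)^4 .$$
Since $\|u\|_\infty\le C\|p-q\|_\infty\le C$, it also gives
$$|g_q(p-q)-g_q(u)-g_q'(u)w|\le Cw^2 .$$
Finally, $\Omega\le L\|w\|_2^2$ if $k=3$, and $\Omega\le C\|p-q\|_\infty^4$ if $k=4$. ∎

### A.2 Proof of Lemma 2

We may assume $\Delta<\infty$. On a cell $A$, let $(\psi_a)$ be a fixed polynomial basis, rescaled from the unit cube and orthonormal for the uniform distribution on $A$. Form the vector whose entries are the functions $\psi_a$, $\phi''(q)\psi_a$ and $\phi'''(q)\psi_a\psi_b$, together with the indicators of the subcubes. Let $W_A$ be $K\mathbf 1_A$ times this vector, and put $\theta_A=\int W_A(p-q)$. Then
$$|W_A|\le CK\mathbf 1_A,\qquad |\theta_A|\le C\sigma_A .$$

On $A$, we have $u=\sum_a\psi_a\,K\int_A\psi_a(p-q)$, $w=(p-q)-u$ and $\bar p=K\int_Aq+K\int_A(p-q)$. Substituting in (6) shows that
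$$F(P)=\frac1K\sum_A\pi_A(\theta_A).$$
Here $\pi_A$ is a known polynomial of degree at most $k$, with coefficients bounded by $C$ and with no constant or linear term. Hence, for $1\le j\le k$,
$$|\nabla^j\pi_A(\theta_A)|\le C(1+\sigma_A)^{k-j},\qquad |\nabla\pi_A(\theta_A)|\le C\sigma_A\ \text{ if }\sigma_A\le1. \tag{A.4}$$

Define
$$h_j(y_1,\ldots,y_j)=\frac1K\sum_A\nabla^j\pi_A(\theta_A)[W_A(y_1),\ldots,W_A(y_j)],$$
and let $\tilde h_j$ be $h_j$ centred in each argument. Expanding each monomial of $\hat F$ around $\theta_A$ gives the Hoeffding decomposition
$$\hat F-F(P)=\sum_{j=1}^k\frac1{j!\,(N)_j}\sum_{i_1,\ldots,i_j\text{ distinct}}\tilde h_j(x_{i_1},\ldots,x_{i_j}).$$
The $k$ terms are uncorrelated, and the $j$th has variance $E\tilde h_j^2/\{j!(N)_j\}\le CN^{-j}Eh_j^2$. The summands of $h_j$ have disjoint supports, and $P(A)\le(B+\sigma_A)/K$. Therefore
$$\operatorname{Var}\hat F\le C\sum_{j=1}^k\frac{K^{j-1}}{N^j}\cdot\frac1K\sum_A|\nabla^j\pi_A(\theta_A)|^2(1+\sigma_A)^j. \tag{A.5}$$

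Put $\rho=K^{k-1}/N^k\le1$ and $\tau=\tau(K)$. By (A.4) and the Cauchy–Schwarz inequality, the cells with $\sigma_A\le1$ contribute at most
$$C(S^{1/2}/N+K/N^2+\rho)\le C(\tau^{3/2}S^{1/2}+\tau^2).$$

If $\sigma_A>1$, then $\sigma_A^k\le KS$, so $\sigma_A^{2k-j}\le\sigma_A^k(KS)^{1-j/k}$. These cells contribute at most
$$C\sum_{j=1}^k\frac{K^{j-1}}{N^j}S\,(KS)^{1-j/k}=C\sum_{j=1}^k\rho^{j/k}S^{2-j/k}\le C\sum_{j=1}^k\tau^{j/k}S^{2-j/k},$$
because $\rho\le\rho^{1/2}\le\tau$.

By Proposition 1, $S\le\Delta/\kappa$. So $\operatorname{Var}\hat F$ is at most $C$ times a sum of $k+2$ terms $\tau^a\Delta^{2-a}$ with $1/k\le a\le2$. Let $C_0\ge1$ and $M=\Delta+C_0\delta^{-k}\tau$. Then $\Delta\le M$ and $\tau\le\delta^kM/C_0$, so each term is at most $\delta C_0^{-1/k}M^2$. For large $C_0$ this gives $\operatorname{Var}\hat F\le\delta M^2$.

The event $\hat D>D(P,q)$ is the event $\hat F-E\hat F>M$. Chebyshev's inequality completes the proof. ∎

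### A.3 Proof of Lemma 3

If $\gamma\le2N^{-1/4}$, the claim is Hoeffding's inequality. Otherwise let $v=\operatorname{Var}Y_1$. The sample variance is a U-statistic with kernel in $[0,R^2/2]$, so $\operatorname{Var}\hat v\le R^4/(8N)$. By Chebyshev's inequality,
$$\Pr\{|\hat v^{1/2}-v^{1/2}|>RN^{-1/8}\}\le\Pr\{|\hat v-v|>R^2N^{-1/4}\}\le N^{-1/4}. \tag{A.6}$$
Outside this event, $\Xi\ge z(v/N)^{1/2}+RN^{-5/8}$.

If $v^{1/2}\ge RN^{-1/4}$, the Berry–Esseen theorem, with constant 1 and $E|Y_1-EY_1|^3\le Rv$, gives
$$\Pr\{EY_1-\bar Y>z(v/N)^{1/2}\}\le1-\Phi(z)+N^{-1/4}=\gamma-N^{-1/4}.$$
If $v^{1/2}<RN^{-1/4}$, Chebyshev's inequality gives
$$\Pr\{EY_1-\bar Y>RN^{-5/8}\}\le N^{-1/4}\le\gamma-N^{-1/4}.$$
Adding (A.6) proves the claim in both cases. ∎

### A.4 Proof of Theorem 4

Condition on the first $n_0$ observations, which fixes $q$, $B$, $\hat K$ and $\delta$. We have $q\in\mathcal V_{K_0}\subset\mathcal V_{\hat K}$. By (5), with $EY$ denoting the conditional mean,
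$$U_n-H_\phi(P)=(\bar Y+\Xi-EY)+(D(P,q)-\hat D). \tag{A.7}$$
By Lemmas 3 and 2, the two brackets are negative with probabilities at most $\alpha-\delta$ and $\delta$. This proves part 1.

Now let $p\in\mathcal F_s$. All estimates below are uniform over $\mathcal F_s$.

*The pilot.* On each cell, each coefficient of $\hat p$ in the basis $(\psi_a)$ is an average of $n_0$ variables whose size and variance are $O(K_0)$. Bernstein's inequality, a union bound and (4) give
$$\|\hat p-p\|_\infty=O_p\{(K_0\log n/n_0)^{1/2}+K_0^{-s'/d}\}.$$
Thus $q=\hat p$ and $B\le2L+1$ with probability tending to one. On this event, all constants that depend on $B$ are bounded. Moreover,
$$\|q-p\|_\infty^4=O_p\big(n^{-1/2}\log^{-2}n+n^{-3s'/d}\log^{12s'/d}n\big).$$
This is $o_p(n^{-1/2})$ if $s\ge d/4$. If $s<d/4$ it is $o_p(r_n)$, since then $r_n\ge n^{-3s/(2s+d)}\ge n^{-1/2}$.

*The first bracket.* Since $\|\phi'(q)-\phi'(p)\|_\infty=o_p(1)$ and $N/n\to1$, Chebyshev's inequality gives
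$$\bar Y-EY=n^{-1}\sum_{i=1}^n\xi(x_i)+o_p(n^{-1/2}).$$
By (A.6), $\hat v^{1/2}=V^{1/2}+o_p(1)$. Hence $\Xi=O_p(n^{-1/2})$ always, and $\Xi=z_\alpha(V/n)^{1/2}+o_p(n^{-1/2})$ when $\delta\to0$ in probability.

*The second bracket.* Let $b(K)=\|p-\Pi_Kp\|_2^2$. We have
$$D(P,q)-\hat D=\Delta-(\hat F-F(P))+C_0\delta^{-k}\tau(\hat K).$$
The variance bound of Lemma 2, applied with $\delta=1$, and part 2 of Proposition 1 yield
$$D(P,q)-\hat D=O_p\{b(\hat K)+\|q-p\|_\infty^4+\delta^{-k}\tau(\hat K)\}. \tag{A.8}$$
For $s=d/4$, $\hat K\asymp N$ and $\delta=\alpha/2$, this is $O_p(n^{-1/2})$. That proves the last assertion of part 3.

*The selected resolution.* The kernel $\Pi_K-\Pi_{K_0}$ is that of an orthogonal projection of rank $O(K)$, and $p\le L$. So the U-statistic $\hat E_K-\hat E_{K_0}$ has mean $b(K_0)-b(K)$ and variance $O\{b(K_0)/n_0+K/n_0^2\}$.

There are $O(\log n)$ candidates $K$. By Chebyshev's inequality, with probability tending to one, all these statistics lie within $\log n$ standard deviations of their means. By (4), for some $\epsilon>0$ and all large $n$, their errors are then at most $n^{-1/2-\epsilon}+\operatorname{pen}(K)/2$. The definition of $\hat K$ now gives
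$$b(\hat K)+\tfrac12\operatorname{pen}(\hat K)\le\min_K\{b(K)+\tfrac32\operatorname{pen}(K)\}+2n^{-1/2-\epsilon}. \tag{A.9}$$

*Case I ($s>d/4$).* Take $K\asymp n^a$ with $\max\{3/4,d/(4s')\}<a<1$. The right side of (A.9) is $O(n^{-1/2-\epsilon'})$ for some $\epsilon'>0$. This forces $\hat K\le n$ for large $n$, so $\delta=\alpha/\log n$. Hence (A.8) is $o_p(n^{-1/2})$, and (8) follows from (A.7).

*Case II ($s<d/4$).* Take $K\asymp N^{kd/(4s+(k-1)d)}$. The exponent lies strictly between $1$ and $k/(k-1)$. Thus $K$ is a candidate, and the last term of (7) dominates $\operatorname{pen}(K)$. The right side of (A.9) is therefore $O(r_n)$.

If $\hat K>n$, then $\delta=\alpha/2$ and $\delta^{-k}\tau(\hat K)=O(r_n)$. If $\hat K\le n$, then $\delta^{-k}\tau(\hat K)=O(n^{-1/2}\log^kn)=o(r_n)$. Hence (A.8) is $O_p(r_n)$, and part 3 follows from (A.7). ∎

### A.5 Proof of Theorem 5

1\. Fix $t'>t$ and let $p_n=p\{1+t'\xi/(V\sqrt n)\}$. As $\xi$ is bounded and centred, $p_n$ is a density for large $n$, and
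$$H_\phi(P_n)=H_\phi(P)+t'/\sqrt n+O(1/n).$$
By (3), the test that rejects $P_n$ when $U_n'<H_\phi(P_n)$ has level $\alpha$. Under both $P$ and $P_n$, the log-likelihood ratio is asymptotically normal with variance $t'^2/V$, and the two limiting means differ by $t'^2/V$. By the Neyman–Pearson lemma, the power of the test at $P$ is at most $\Phi(t'/\sqrt V-z_\alpha)+o(1)$. Take complements and let $t'\downarrow t$. Equality under (8) follows from the central limit theorem.

2\. Choose an infinitely differentiable $\psi$ with compact support in $(0,1)^d$ such that $\|\psi\|_\infty\le1$, $\int\psi=0$ and $\int\psi^3\ne0$. For a constant $M\ge1$, let $K$ be the least $d$th power of an integer with
$$K\ge Mn^{kd/(4s+(k-1)d)}.$$
Since $s\le d/4$, we have $K\ge n$. Divide the cube into $K$ congruent cells, and let $\psi_A$ be the copy of $\psi$ on cell $A$. For $|\theta_A|\le1/2$ put
$$p_\theta=1+\sum_A\theta_A\psi_A .$$
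This is a density with values in $[1/2,3/2]$, and $H_\phi(P_\theta)=-\phi(1)-K^{-1}\sum_AQ(\theta_A)$, where
$$Q(z)=\int\phi(1+z\psi)-\phi(1)=a_2z^2+a_3z^3+a_4z^4+o(z^4),\qquad a_j=\frac{\phi^{(j)}(1)}{j!}\int\psi^j .$$

*Two priors.* Let $\epsilon=c_0K^{-s/d}$. Under both priors the $\theta_A$ are i.i.d.

Under $\mu_1$, $\theta_A=\pm\epsilon$ with equal probabilities. For a small fixed $c_0$, every such $p_\theta$ belongs to $\mathcal F_s$, and
$$H_\phi(P_\theta)=-\phi(1)-\{a_2+o(1)\}\epsilon^2. \tag{A.10}$$

The prior $\mu_0$ depends on $k$.

- If $k=3$, then $a_3\ne0$, so there is $a$ with $0<|a|\le1/2$ and $Q(a)<a_2a^2$. Let $\theta_A=a$ with probability $\epsilon^2/(a^2+\epsilon^2)$, and $\theta_A=-\epsilon^2/a$ otherwise.
- If $k=4$, then $a_4<0$, so there is $a\in(0,1/2]$ with $Q(a)+Q(-a)<2a_2a^2$. Let $\theta_A=\pm a$ with probability $\epsilon^2/(2a^2)$ each, and $\theta_A=0$ otherwise.

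Let $m_{ij}$ be the $j$th moment of $\theta_A$ under $\mu_i$. In both cases $m_{0j}=m_{1j}$ for $j<k$. For large $n$, also $|m_{ij}|\le\epsilon^2$ for all $j\ge2$.

Under $\mu_0$, the average $K^{-1}\sum_AQ(\theta_A)$ has mean $\{a_2-3\gamma+o(1)\}\epsilon^2$ for a fixed $\gamma>0$. Its variance is $O(\epsilon^2/K)$, which is $o(\epsilon^4)$ because $K\epsilon^2\to\infty$. Put
$$h=-\phi(1)-(a_2-2\gamma)\epsilon^2 .$$
Then $\mu_0\{H_\phi(P_\theta)\ge h\}\to1$. By (A.10), $H_\phi(P_\theta)\le h-\gamma\epsilon^2$ under $\mu_1$ for large $n$.

*Distance between the mixtures.* Let $\mathbb P_i$ be the marginal law of the sample under $\mu_i$. Every cell has probability $1/K$ for all $\theta$, so the cell labels of the observations are independent of $\theta$. Given the labels, the observations in different cells are independent. In a cell with $r$ observations, their rescaled positions have joint density
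$$f_i(y_1,\ldots,y_r)=E_{\mu_i}\prod_{l=1}^r\{1+\theta_A\psi(y_l)\}=\sum_{I\subset\{1,\ldots,r\}}m_{i,|I|}\prod_{l\in I}\psi(y_l).$$
The products on the right are orthogonal and have $L^2$ norm at most 1. Also $f_1\ge2^{-r}$. Hence
$$\mathrm{KL}(f_0\|f_1)\le\int\frac{(f_0-f_1)^2}{f_1}\le2^r\cdot4\epsilon^4\sum_{j\ge k}\binom rj\le\epsilon^4\binom rk4^r,$$
where we used $\sum_{j\ge k}\binom rj\le\binom rk2^{r-k}$. For $r\sim\mathrm{Binomial}(n,1/K)$ and $K\ge n$,
$$E\Big[\binom rk4^r\Big]=\binom nk\Big(\frac4K\Big)^k\Big(1+\frac3K\Big)^{n-k}\le C\Big(\frac nK\Big)^k .$$
Summing over the cells gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le C\epsilon^4n^kK^{1-k}\le C/M .$$
By Pinsker's inequality, we can fix $M$ so that the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $\zeta$.

*Conclusion.* By (3), $\mathbb P_0(U_n'\ge h)\ge1-\alpha-o(1)$. Therefore $\mathbb P_1(U_n'\ge h)\ge1-\alpha-\zeta-o(1)$. So for some $\theta$ in the support of $\mu_1$,
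$$\Pr\{U_n'-H_\phi(P_\theta)\ge\gamma\epsilon^2\}\ge1-\alpha-\zeta-o(1).$$
Since $\epsilon^2\asymp r_n$, this is the first claim.

At these densities $V=O(\epsilon^2)\to0$. If (8) held uniformly, it would give $U_n'-H_\phi(P_\theta)=o_p(n^{-1/2})=o_p(r_n)$, a contradiction. Condition (3) was used only for densities with values in $[1/2,3/2]$. ∎

### A.6 Proof of Proposition 6

Since $\int q=1$, we have $D(P,q)=\mathrm{KL}(P\|q)$, and
$$\mathrm{KL}(P\|f_\vartheta)=D(P,q)-E_P\log(f_\vartheta/q).$$
Let $\vartheta_0$ maximize $E_P\log f_\vartheta$. It is not random, and $L_n\le\hat D-\bar Y_{\vartheta_0}-\Xi_{\vartheta_0}$. Lemmas 2 and 3, applied conditionally on the first subsample, give the coverage.

Now let $s>d/4$. By A.4, $\delta\to0$ in probability, $\|\log(p/q)\|_\infty=o_p(1)$ and $\hat D=D(P,q)+o_p(n^{-1/2})$. The sample standard deviations in $\Xi_\vartheta$ are consistent by (A.6). They are Lipschitz in $\vartheta$, so this consistency is uniform. Hence, uniformly in $\vartheta$,
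$$\hat D-\bar Y_\vartheta-\Xi_\vartheta=\mathrm{KL}(P\|f_\vartheta)+N^{-1/2}Z_n(\vartheta)+o_p(n^{-1/2}),$$
where
$$Z_n(\vartheta)=N^{-1/2}\sum_{i>n_0}\Big\{\log\frac p{f_\vartheta}(x_i)-\mathrm{KL}(P\|f_\vartheta)\Big\}-z_\alpha\Big(\operatorname{Var}_P\log\frac p{f_\vartheta}\Big)^{1/2}.$$
A bounded class that is Lipschitz in a parameter from a bounded Euclidean set is Donsker (van der Vaart, 1998, Example 19.7). So $Z_n$ is uniformly bounded in probability and asymptotically equicontinuous.

Any minimizer $\hat\vartheta$ of $\mathrm{KL}(P\|f_\vartheta)+N^{-1/2}Z_n(\vartheta)$ therefore converges in probability to the unique $\vartheta_0$. The minimum lies between $\mathrm{KL}^*(P)+N^{-1/2}Z_n(\hat\vartheta)$ and $\mathrm{KL}^*(P)+N^{-1/2}Z_n(\vartheta_0)$. Thus
$$\sqrt n\,\{L_n-\mathrm{KL}^*(P)\}=Z_n(\vartheta_0)+o_p(1),$$
and the central limit theorem completes the proof. ∎
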